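\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Minimax tests for large covariance matrices when the locations of the missing observations are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each coordinate of $n$ independent Gaussian vectors of dimension $p$ is kept with probability $a$. The kept values are reported in order, and nothing marks the places of the lost ones. We determine the minimax separation rates for testing that the covariance matrix is the identity against Sobolev ellipsoids of smoothness $\alpha>1/2$.

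For fixed $a<1$ the rate is $(a^2np)^{-\alpha/(4\alpha+1)}$, for general and for Toeplitz matrices. In the Toeplitz case this is the square root of the rate with known locations. We also find the rates, up to constants, when $a\to0$ and when $a\to1$. The Toeplitz problem has four regimes, and the complete-data rate survives exactly when $1-a=O((np)^{-2/(4\alpha+1)})$. For general matrices, slightly more than $\ln(np)$ lost values per vector reduce the effective sample size from $n$ to $\sqrt n$. One family of fourth-order statistics attains all these rates. For $a$ bounded away from one and not too small, adaptation to $\alpha$ costs a factor $(\ln\ln np)^{\alpha/(4\alpha+1)}$, and we prove that this loss is unavoidable.
\end{abstract}

\section{Introduction}

An incomplete record does not always show where it is incomplete. A receiver that drops samples, or an experiment that orders its measurements without dating them, simply returns a shorter sequence. We study how much of the dependence in the original data can then be detected.

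Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, where $\Sigma=[\sigma_{ij}]$ has unit diagonal. Independently of everything else, each coordinate survives with probability $a$ and is deleted with probability $\delta=1-a$. If $S_{k,1}<\dots<S_{k,L_k}$ are the surviving positions in $X_k$, we observe only the \emph{records}
\[
Y^{(k)}=(X_{k,S_{k,1}},\dots,X_{k,S_{k,L_k}}),\qquad k=1,\dots,n .
\]
Thus we know the \emph{rank} $s$ of a value in its record, but not its \emph{position} $S_{k,s}$. We test $H_0:\Sigma=I$ against one of the following sets of positive definite correlation matrices:
\begin{align*}
Q(\F(\alpha),\varphi)&=\Big\{\Sigma:\ \frac1p\sum_{i<j}\sigma_{ij}^2|i-j|^{2\alpha}\le1,\quad \frac1p\sum_{i<j}\sigma_{ij}^2\ge\varphi^2\Big\},\\
Q(\T(\alpha),\varphi)&=\Big\{\Sigma:\ \sigma_{ij}=\sigma_{|i-j|}\ (i\ne j),\quad \sum_{j=1}^{p-1}\sigma_j^2j^{2\alpha}\le1,\quad \sum_{j=1}^{p-1}\sigma_j^2\ge\varphi^2\Big\}.
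\end{align*}
Throughout, $\alpha>1/2$, $\beta=4\alpha+1$ and $N=np$.

These classes are those of Butucea and Zgheib \cite{BZ}, who asked what missing values cost in covariance testing. In their model a lost value is replaced by zero, so its position is known. They obtained the rates $(a^2n\sqrt p)^{-2\alpha/\beta}$ over $\F(\alpha)$ and $(a^2N)^{-2\alpha/\beta}$ over $\T(\alpha)$, together with adaptive upper bounds. These are the complete-data rates of \cite{BZ1,BZ2,Erm} with $n$ replaced by $a^2n$. See \cite{CM} for unstructured alternatives, and \cite{Lou,CZ,LPYZ} for further inference on covariance matrices with missing values at known positions.

Less is known when the positions are hidden. Shapiro and Silverman \cite{SS} studied whether a spectrum is identified by the covariances of a randomly sampled sequence. Markov and hidden Markov chains with unknown gaps are estimated in \cite{Bar,PKM}. Trace reconstruction concerns many deleted copies of one fixed word; see \cite{DOS,NP} and the recent quasipolynomial bound \cite{BVW}. Here each vector is transmitted once, and the unknown is its law. To our knowledge, no minimax separation rate was available for this problem.

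The total error $\gamma(\Delta,Q)$ of a test $\Delta$ is its type I error plus its largest type II error over $Q$. Let $\gamma(Q)=\inf_\Delta\gamma(\Delta,Q)$. We call $\widetilde\varphi$ the minimax separation rate over $\mathcal G\in\{\F(\alpha),\T(\alpha)\}$ if $\gamma(Q(\mathcal G,\varphi))$ tends to $0$ when $\varphi/\widetilde\varphi\to\infty$, and to $1$ when $\varphi/\widetilde\varphi\to0$. Limits are taken as $p\to\infty$, with $n\ge1$ and $a$ depending on $p$. Each rate has the form $m^{-\alpha}$, and we assume that its bandwidth $m$ satisfies
\begin{equation}\label{C}
\ln N=o\big(\min\{m,\ p/m,\ ap\}\big).
\end{equation}
This holds automatically for a single time series ($n=1$) with $a$ bounded away from zero.

Section~\ref{sF} treats general matrices, for which the rate is $\max\{(a^2N)^{-\alpha/\beta},(a^3N)^{-1/4}\}$ as soon as $\delta p/\ln N\to\infty$. Section~\ref{sT} treats Toeplitz matrices. With $a_N=N^{-1/(4\alpha+3)}$ and $\delta_N=((\ln N)^\beta/N)^{1/(4\alpha)}$, their rates are as follows.
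\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Range & Minimax separation rate over $\T(\alpha)$\\ \hline
$\delta\le N^{-2/\beta}$ & $N^{-2\alpha/\beta}$\\
$N^{-2/\beta}\le\delta\le\delta_N$ & $\big(\delta/\ln(e\delta N^{2/\beta})\big)^{\alpha}$\\
$\delta\ge\delta_N$ and $a\ge a_N$ & $(a^2N/\delta)^{-\alpha/\beta}$\\
$a\le a_N$ & $(a^3N)^{-1/4}$\\ \hline
\end{tabular}
\end{center}
Both sections end with adaptation. Section~\ref{sP} contains the proofs.

\section{Test for covariance matrices}\label{sF}

Unmarked deletions average each covariance over nearby lags. Rapidly oscillating correlations at large lags therefore almost vanish from the second moments of the records. The same effect limits mean-based trace reconstruction \cite{DOS,NP}. However, $\operatorname{Cov}(X_{k,i}^2,X_{k,j}^2)=2\sigma_{ij}^2$ is nonnegative and cannot cancel. Our tests use this fact. Correlations of squares are also the basis of the diagnostic of \cite{ML}.

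\subsection{Test procedure and minimax separation rate}

Concatenate the records into one sequence $Y_1,\dots,Y_\LL$. Given the deletions, it is $\mathcal N(0,I+A)$, where $A$ has zero diagonal. Let $\wick{Y_{s_1}\cdots Y_{s_j}}=\prod_u \mathrm{He}_{n_u}(Y_u)$ be the Wick product. Here $n_u$ counts the occurrences of $u$ among $s_1,\dots,s_j$, and $\mathrm{He}_r$ is the monic Hermite polynomial of degree $r$ for $\mathcal N(0,1)$. For integers $H\ge1$ and $1\le M\le\infty$, put $\kappa_{st}=(1-|s-t|/M)_+$ and
\[
T_{H,M}=\sum_{h=0}^{H-1}\ \sum_{s,t\le\LL-h}\kappa_{st}\,\wick{Y_sY_{s+h}Y_tY_{t+h}},\qquad V=H\LL\min(M,\LL).
\]
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line and do not depend on $n,p,a$ or $\Sigma$.

\begin{proposition}\label{pmom}
Condition on the deletions. Under $H_0$, $T_{H,M}$ is centered with variance at most $24V$. In general its mean is $\mathcal E_1+\mathcal E_2$, where
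\[
\mathcal E_1=\sum_{h,s,t}\kappa_{st}A_{s,s+h}A_{t,t+h}\ge0,\qquad
\mathcal E_2=\sum_{h,s,t}\kappa_{st}\big(A_{st}A_{s+h,t+h}+A_{s,t+h}A_{s+h,t}\big).
\]
If $H=1$, its variance is at most $C(V+M^2\|A\|_F^2)$. If $\Sigma\in Q(\T(\alpha),0)$, its variance is at most $C(V+\sqrt V\,\mathcal E_1+H^2\|A\|_F^2)$.
\end{proposition}

Define the test $\Delta_{H,M}(\nu)=\one\{T_{H,M}>\nu\sqrt V\}$ and the bandwidth
\[
m_\F=\min\big\{(a^2N)^{1/\beta},\ (a^3N)^{1/(4\alpha)}\big\}.
\]

\begin{theorem}\label{tF}
Assume that $m_\F$ satisfies \eqref{C}, and write $\varphi=\nu\,m_\F^{-\alpha}$.

Upper bound: let $M$ be the least power of two with $M\ge6\lceil a\lceil m_\F\rceil\rceil$. If $\nu\to\infty$, then $\gamma(\Delta_{1,M}(\nu),Q(\F(\alpha),\varphi))\to0$.

Lower bound: if $\nu\to0$ and $\ln N=o(\delta p)$, then $\gamma(Q(\F(\alpha),\varphi))\to1$.
\end{theorem}

Some condition on $\delta p$ is needed. If $\delta p=O(1)$ and $n\to\infty$, a positive fraction of the records have length $p$, and the complete-data test of \cite{BZ1} can be applied to them. Its rate is $(n\sqrt p)^{-2\alpha/\beta}$, whereas Theorem~\ref{tF} gives $(\sqrt n\sqrt p)^{-2\alpha/\beta}$ for $a\ge1/2$. We do not determine the rate over $\F(\alpha)$ in the window $1\ll\delta p\lesssim\ln N$.

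\subsection{Adaptation}

Fix $1/2<\alpha_*<\alpha^*<\infty$ and $a_0<1$, and assume
\begin{equation}\label{Cad}
N^{-1/(4\alpha^*+4)}\le a\le a_0,\qquad (a^2N)^{1/(4\alpha_*+1)}\ln N=o(p).
\end{equation}
Put $\psi_\alpha=(\ln\ln N/(a^2N))^{\alpha/(4\alpha+1)}$. The test
\[
\Delta_{ad}=\max_{M=2^l\le\sqrt\LL}\one\big\{T_{1,M}>C^*\sqrt{\LL M\ln\ln N}\big\}
\]
uses neither $\alpha$ nor $a$.

\begin{theorem}\label{tadF}
Under \eqref{Cad}, there are constants $C^*$ and $\mathcal C$ such that
\[
\gamma\Big(\Delta_{ad},\bigcup_{\alpha_*\le\alpha\le\alpha^*}Q(\F(\alpha),\mathcal C\psi_\alpha)\Big)\to0 .
\]
\end{theorem}

\section{Toeplitz covariance matrices}\label{sT}

For a Toeplitz matrix, $p^{-1}\sum_{i<j}\sigma_{ij}^2=\sum_j(1-j/p)\sigma_j^2$. Keeping only the lags $j\le p/2$ gives
\begin{equation}\label{incl}
Q(\T(\alpha),\varphi)\subset Q(\F(\alpha),\varphi/2)\qquad\text{if }\varphi^2\ge2(p/2)^{-2\alpha}.
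\end{equation}
So the tests of Section~\ref{sF} apply. It turns out that stationarity improves their rate only when $\delta\to0$.

\subsection{Test procedure and separation rates}

Let $y=\delta N^{2/\beta}$ and
\[
m_\T=\begin{cases}
m_\F& \text{if } a\le1/2,\\
N^{2/\beta}&\text{if } a>1/2,\ y\le1,\\
\max\{(1+\ln y)/\delta,\ (N/\delta)^{1/\beta}\}&\text{if } a>1/2,\ y>1 .
\end{cases}
\]
Let $\delta_0\le1/100$ be a sufficiently small absolute constant. We choose $H$ and $M$ in one of three ways.
\begin{itemize}
\item[(a)] If $\delta\ge\delta_0$, take $H=1$ and $M$ as in Theorem~\ref{tF}.
\item[(b)] If $\delta<\delta_0$, $y>1$ and $m_\T=(N/\delta)^{1/\beta}$, take $H=\lceil\delta_0/\delta\rceil$ and $M=\lceil m_\T/\delta_0\rceil$.
\item[(c)] Otherwise take $H=2\lceil m_\T/8\rceil$ and $M=\infty$.
\end{itemize}
In case (c) the statistic is a corrected sum of squared sample autocovariances. In case (b) it compares stretches short enough to be mostly free of deletions, and it does not need their offset. This is similar in spirit to semi-coherent signal searches \cite{BC}.

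\begin{theorem}\label{tT}
Assume that $m_\T$ satisfies \eqref{C}, and write $\varphi=\nu\,m_\T^{-\alpha}$.

Upper bound: if $\nu\to\infty$, then $\gamma(\Delta_{H,M}(\nu),Q(\T(\alpha),\varphi))\to0$.

Lower bound: if $\nu\to0$, then $\gamma(Q(\T(\alpha),\varphi))\to1$.
\end{theorem}

With known positions, lower bounds are proved by conditioning on the missing pattern. That would discard the whole effect studied here. We instead average the Hermite coefficients of the likelihood over the hidden positions, and sum their squares by a cluster expansion. This gives the following result.

\begin{proposition}\label{plow}
Let the integer $m$ satisfy \eqref{C}. Put $\ell=\min(m,\lceil1/\delta\rceil)$ and $\Lambda=a^2N\min(1,am)$. There is an absolute constant $c_0>0$ such that
\[
\Lambda\ell+\Lambda^2e^{-c_0\delta m}=o(m^\beta)\quad\Longrightarrow\quad\gamma\big(Q(\T(\alpha),c_0m^{-\alpha})\big)\to1 .
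\]
\end{proposition}

\subsection{Adaptation}

By \eqref{incl}, Theorem~\ref{tadF} also holds for $\T(\alpha)$. Its iterated logarithm is necessary, as it is in the white noise model \cite{Spo}.

\begin{theorem}\label{tadT}
Under \eqref{Cad}, there is $c>0$ such that
\[
\gamma\Big(\bigcup_{\alpha_*\le\alpha\le\alpha^*}Q(\T(\alpha),c\,\psi_\alpha)\Big)\to1 .
\]
Hence $\psi_\alpha$ is the optimal adaptive rate over both classes.
\end{theorem}

\section{Proofs}\label{sP}

By passing to subsequences, we may assume that the parameters stay in one case of each definition. ``With high probability'' means with probability tending to one, uniformly over the alternative. For a Toeplitz matrix we put $\sigma_{-j}=\sigma_j$, and $\sigma_j=0$ for $j=0$ and $|j|\ge p$. Thus $(\sigma_j)$ describes $\Sigma-I$. We write $\|\sigma\|^2=\sum_{j\ge1}\sigma_j^2$ and $\widehat u(\omega)=\sum_ju_je^{ij\omega}$. The standard facts on Wick products that we use are in \cite{Jan}.

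\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{pmom}]
Let $\Omega=I+A$. The Wick products relative to $\Omega$ are generated by $\exp(t^\top Y-t^\top\Omega t/2)$. Ours are generated by this function multiplied by $\exp(t^\top At/2)$. Hence products of odd degree are centered, and
\begin{equation}\label{haf}
\E\,\wick{Y_{s_1}\cdots Y_{s_{2k}}}=\sum_{\pi}\prod_{\{i,j\}\in\pi}A_{s_is_j},
\end{equation}
where $\pi$ runs over the perfect matchings of $\{1,\dots,2k\}$. This gives the mean. The matrix $\kappa$ is positive semidefinite, with row sums at most $M'=\min(M,\LL)$. In particular $\mathcal E_1\ge0$ and $\|\kappa\|_F^2\le\LL M'$.

The generating functions also show that a product of degree four, minus its mean, equals the corresponding $\Omega$-Wick product plus six terms of the form $A_{s_1s_2}\wick{Y_{s_3}Y_{s_4}}_\Omega$. The $\Omega$-Wick polynomials of different degrees are orthogonal. One of degree $j$ with coefficient array $v$ has variance at most $j!\langle v,\Omega^{\otimes j}v\rangle$. The part of degree four therefore has variance at most $24\|\Omega\|^4V$. This settles the null case.

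In the Toeplitz case, $\|\Omega\|\le1+2\sum_{j\ge1}|\sigma_j|\le C$. Two of the six terms of degree two have coefficient $\sum_s\kappa_{st}A_{s,s+h}$ at $(t,t+h)$. Since $\|\kappa v\|^2\le M'v^\top\kappa v$, this array has squared norm at most $M'\mathcal E_1\le\sqrt V\mathcal E_1$. Each of the other four arrays is a sum of $H$ shifted copies of $A$, with entries multiplied by numbers in $[0,1]$. Its norm is at most $H\|A\|_F$.

Now let $H=1$, with $\Sigma$ arbitrary, and let $\circ$ denote the entrywise product. As $|A_{st}|\le1$, the part of degree four has variance at most
\[
24\|\kappa^{1/2}(I+A\circ A)\kappa^{1/2}\|_F^2\le48(V+M^2\|A\|_F^2).
\]
The part of degree two has coefficients $4\kappa\circ A$, and $\|\kappa\circ A\|\le M$. Its variance is at most $32\|(\kappa\circ A)(I+A)\|_F^2\le CM^2\|A\|_F^2$.
\end{proof}

The type I error of $\Delta_{H,M}(\nu)$ is thus at most $24/\nu^2$. It remains to bound the type II errors.

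\begin{proof}[Proof of the upper bound in Theorem~\ref{tF}]
Let $m=\lceil m_\F\rceil$ and $W=a^2n\sum_{i<j}\sigma_{ij}^2$. Then $\E\|A\|_F^2=2W$ and $W\ge\nu^2a^2Nm_\F^{-2\alpha}$. The definition of $m_\F$ gives
\[
W\ge\nu^2m_\F^{2\alpha+1},\qquad W^2\ge\nu^4\max(a^2Nm_\F,\ aN).
\]
So $m^2=o(W)$. With high probability $\LL\le2aN$, and then $W\ge c\nu^2\sqrt V$.

Call two positions $i<j\le i+m$ of one vector a good pair if both survive and at most $2am$ positions between them survive. By Markov's inequality this has probability at least $a^2/2$. The ranks of a good pair differ by at most $M/2$. Let $Z$ be the sum of $\sigma_{ij}^2$ over the good pairs of all vectors. Then $\mathcal E_2=2\sum_{s,t}\kappa_{st}A_{st}^2\ge2Z$.

When $\nu^2\ge2$, the lags up to $m$ carry at least half of $\sum_{i<j}\sigma_{ij}^2$, so $\E Z\ge W/4$. Each summand of $Z$ lies in $[0,1]$ and is independent of all but $3m^2$ summands. Hence $\Var Z\le3m^2\E Z$, and $\mathcal E_2\ge W/4$ with high probability. The conditional variance of $T_{1,M}$ is $O_P(V+m^2W)=o_P(W^2)$. Chebyshev's inequality gives $T_{1,M}\ge W/8>\nu\sqrt V$ with high probability.
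\end{proof}

\begin{proof}[Proof of Theorem~\ref{tadF}]
We may condition on $\LL\in[aN/2,2aN]$ to bound the type I error. Group the terms of $T_{1,M}$ by blocks of $M$ consecutive values of $s$. Under $H_0$ the block sums are centered, and those with the same index modulo three are independent. By hypercontractivity each has $L^q$ norm at most $Cq^2M$. For independent centered variables, Rosenthal's inequality \cite{Pin} states that
\[
\Big\|\sum\xi_i\Big\|_q\le C\sqrt q\,\Big\|\sum\xi_i\Big\|_2+Cq\Big(\sum\|\xi_i\|_q^q\Big)^{1/q},\qquad q\ge2.
\]
For $q=2\ln\ln N$ and $M\le\sqrt\LL$, it yields
\[
\|T_{1,M}\|_q\le C\sqrt{q\LL M}+Cq^3M(\LL/M)^{1/q}\le C\sqrt{q\LL M}.
\]
For large $C^*$, each of the $O(\ln N)$ tests thus has level at most $e^{-q}=(\ln N)^{-2}$.

Under the alternative, repeat the preceding proof with $m_\alpha=\psi_\alpha^{-1/\alpha}$ in place of $m_\F$. By \eqref{Cad}, $1\le am_\alpha\le(aN)^{1/3}$. So the corresponding $M$ is among those used, and $V\le Ca^2Nm_\alpha$. Moreover $W\ge\mathcal C^2(a^2Nm_\alpha\ln\ln N)^{1/2}$ and $m_\alpha^2=o(W)$. Again $T_{1,M}\ge W/8$ with high probability, uniformly in $\alpha$. This exceeds the threshold if $\mathcal C$ is large.
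\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{tT}]
In case (a), $m_\T\asymp m_\F$, and the proof of Theorem~\ref{tF} applies by \eqref{incl}. In the other cases $N^{1/\beta}\le m_\T\le N^{2/\beta}$, so $N\|\sigma\|^2\to\infty$. Also $\|A\|_F^2\le2N\|\sigma\|^2$. By Proposition~\ref{pmom} and Chebyshev's inequality, it suffices to prove that with high probability
\begin{equation}\label{goal}
\mathcal E_1+\mathcal E_2\ge c\max\{\mathcal E_1,\ \nu^2\sqrt V,\ HN\|\sigma\|^2\}.
\end{equation}

\emph{Case (b).} Write $m=m_\T$, so that $m\ge1/\delta\ge H$. Let $r(d)=\sum_{j\in\mathbb Z}\sigma_j\sigma_{j+d}$, and number all positions from $1$ to $N$. Call a position clean if there is no deletion within distance $H$ and no end of a vector within distance $3m$. With high probability there are at most $2\delta N$ deletions, and hence at most $C\delta_0N$ positions that are not clean. For each $h<H$, compare the $h$th term of $\mathcal E_2$ with
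\[
\sum_{i=1}^N\sum_{j\in\mathbb Z}\big(\sigma_{j-i}^2+\sigma_{j-i+h}\sigma_{j-i-h}\big)=N\big(r(0)+r(2h)\big).
\]
By Cauchy--Schwarz, one row or column of either double sum contributes at most $2r(0)$ in absolute value. So the pairs containing a position that is not clean contribute at most $C\delta_0Nr(0)$. The other pairs with $|i-j|>2m$ contribute at most $CNm^{-2\alpha}=o(Nr(0))$. On the remaining pairs the summands agree, except for a factor $\kappa_{st}\in[1-2\delta_0,1]$. The two sums therefore differ by at most $C\delta_0Nr(0)$, with $C$ absolute.

Since $\cos^2x+\cos^22x\ge7/16$, we have $\sum_{0\le h<H}\cos^2h\omega\ge7H/64$ for every $\omega$. Hence
\[
\sum_{0\le h<H}\big(r(0)+r(2h)\big)=\frac1{2\pi}\int_0^{2\pi}|\widehat\sigma(\omega)|^2\sum_{0\le h<H}2\cos^2(h\omega)\,d\omega\ge\frac{Hr(0)}5 .
\]
For small $\delta_0$ this gives $\mathcal E_2\ge HN\|\sigma\|^2/5$. As $V\le CHNm$, we get $\mathcal E_2^2/V\ge c\nu^4HNm^{-\beta}\ge c\nu^4$. This proves \eqref{goal}.

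\emph{Case (c).} Write $m=H/2$, $\Gamma_h=\sum_sA_{s,s+h}$ and $\Gamma=(\Gamma_h)_{1\le h<H}$. Then $\mathcal E_1=\|\Gamma\|^2$ and $|\mathcal E_2|\le4HN\|\sigma\|^2$. The number of survivors between two given positions is binomial, so, as in \cite{DOS,NP},
\[
\sum_{h\ge1}\E\Gamma_h\,w^{h-1}=a^2N\sum_{j\ge1}(1-j/p)\sigma_j(\delta+aw)^{j-1}.
\]
Substituting $w=(z-\delta)/a$ gives
\[
a^2N(1-j/p)\sigma_j=\sum_{h\ge j}\binom{h-1}{j-1}(-\delta)^{h-j}a^{1-h}\,\E\Gamma_h .
\]
Consider $j\le m$. The coefficients with $h\ge H$ are at most $(2\sqrt\delta/a)^h\le2^{-h}$ in absolute value, and $|\Gamma_h|\le N\|\sigma\|$, so these terms are negligible. The matrix of the coefficients with $h<H$ has absolute row sums at most $(1-2\delta)^{-m}\le e^{3\delta m}$. Its absolute column sums are at most $((1+\delta)/a)^{H}\le e^{5\delta m}$. Its norm is thus at most $e^{4\delta m}$. Since $\sum_{j=1}^m\sigma_j^2\sim\|\sigma\|^2$,
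\[
\|\E\Gamma\|^2\ge cN^2e^{-\delta m_\T}\|\sigma\|^2\ge cNH^{\beta/2}\|\sigma\|^2 .
\]
The last step is immediate if $y\le1$. If $y>1$, use $e^{-\delta m_\T}=1/(ey)$ and $m_\T^{\beta/2}=N((1+\ln y)/y)^{\beta/2}\le CN/y$.

Next, $\Gamma$ is a sum of $N$ vectors of norm at most $\|\sigma\|$, one for each position of the left endpoint. Discard from them the pairs of positions at distance greater than $2H$. This changes nothing unless some $2H$ consecutive positions contain fewer than $H$ survivors, which has probability at most $Ne^{-cH}$. The truncated vectors are $2H$-dependent. Hence $\E\|\Gamma-\E\Gamma\|^2\le CHN\|\sigma\|^2$. As $\beta/2>1$, with high probability $\mathcal E_1\ge cNH^{\beta/2}\|\sigma\|^2$ and $|\mathcal E_2|=o(\mathcal E_1)$. Finally $NH^{\beta/2}\|\sigma\|^2\ge c\nu^2N\sqrt H\ge c\nu^2\sqrt V$, which proves \eqref{goal}.
\end{proof}

\subsection{Lower bounds}

We first describe the randomness left in the positions once the length of a record is known. The device is a conditional form of the Bernoulli part decomposition \cite{McD}.

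\begin{lemma}\label{lshift}
Let $S_1<\dots<S_L$ be a uniform $L$-subset of $\{1,\dots,p\}$. Put $S_0=0$ and $S_{L+1}=p+1$, and define the gaps $G_u=S_u-S_{u-1}-1$.

(i) For integers $m\ge1$ and $J\le L$, any $J$ given gaps are all smaller than $m$ with probability at most $(mL/p)^J$.

(ii) Let $[l_v,r_v]$ be intervals of ranks and $d_v\ge1$ integers, such that the sets $\{l_v-d_v+1,\dots,r_v+d_v\}$ are disjoint subsets of $\{1,\dots,L+1\}$. There exist a $\sigma$-field $\mathcal A$, $\mathcal A$-measurable integers $R_v$, and variables $B_v$ that are independent $\mathrm{Bin}(R_v,1/2)$ given $\mathcal A$, with the following properties. If $s\in[l_v,r_v]$, then $S_s-B_v$ is $\mathcal A$-measurable. If $s$ lies in no open interval $(l_v-d_v,r_v+d_v)$, then $S_s$ is $\mathcal A$-measurable. For $0<z\le1$ and any set $\mathcal U$ of indices,
\[
\E\prod_{v\in\mathcal U}z^{R_v}\le\exp\Big\{-(1-z)(1-L/p)\sum_{v\in\mathcal U}d_v\Big\}.
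\]
\end{lemma}

\begin{proof}
The gap vector is uniform among the nonnegative integer vectors with sum $p-L$, and so it is exchangeable. Prescribing $G_1,\dots,G_J$ forces $J$ given positions into the subset, which has probability at most $(L/p)^J$. This proves (i).

For (ii), form the pairs $(G,G')=(G_{l_v-i},G_{r_v+1+i})$, $0\le i<d_v$. Let $\mathcal A$ be generated by the unpaired gaps and by $G+G'$ and $\lfloor G/2\rfloor$ for every pair. Call a pair active if $2\lfloor G/2\rfloor+1\le G+G'$. Given $\mathcal A$, the parities of $G$ in the active pairs are independent fair coins, and the other pairs are determined. Let $R_v$ count the active pairs attached to $v$, and let $B_v$ be the sum of their coins. The measurability claims follow from $S_s=s+\sum_{u\le s}G_u$. A pair with $G'\ge1$ is active, so $z^{R_v}\le\prod(z+(1-z)\one\{G'=0\})$. Expand the product and apply (i) with $m=1$.
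\end{proof}

Fix a real even sequence $f$ on $\mathbb Z$ with $\|f\|_1=1$, such that $\widehat f$ is smooth and supported in $|\omega-\pi|\le\pi/4$ modulo $2\pi$. Let $f_m$ be its restriction to $|j|\le m/16$. Then $\eta=\|f-f_m\|_1$ decays faster than every power of $m$. Let $b_R$ be the mass function of $\mathrm{Bin}(R,1/2)$, so that $|\widehat b_R(\omega)|=|\cos(\omega/2)|^R$. The inequality $\|u\|_1\le C(\|\widehat u\|_\infty+\|\widehat u'\|_\infty)$, applied to $f*b_R$, gives
\begin{equation}\label{filter}
\|f_m*b_R\|_1\le C(3/4)^R+\eta .
\end{equation}

For each lower bound we construct a prior that gives mass $1-o(1)$ to the alternative. We then show that the mixture is at total variation distance $o(1)$ from the null law.

\begin{proof}[Proof of Proposition~\ref{plow}]
\emph{Step 1: the prior and two reductions.} Let $\rho_j$, $5m/8\le j\le7m/8$, be independent uniform signs. Put $\rho_{-j}=\rho_j$, and $\rho_j=0$ elsewhere. Define
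\[
\sigma=\tau\,f_m*f_m*\rho,\qquad\tau=m^{-\alpha-1/2}.
\]
Then $|\sigma_j|\le\tau$, and $\sigma_j=0$ unless $m/2\le|j|\le m$. The Sobolev constraint holds, and $\Sigma>0$ because $m\tau\to0$. The variable $\|\sigma\|^2/\tau^2$ is a quadratic form in the signs, with matrix of norm at most $1$ and trace at least $cm$. Its variance is at most $2m$. So $\|\sigma\|\ge c_0m^{-\alpha}$ with prior probability tending to one.

Carry out the deletions in two stages, with survival probabilities $a_1=\max(a,1/2)$ and $b=a/a_1\le2a$. Reveal the lengths $L$ and $L'$ of each record after the two stages. Their law does not depend on $\Sigma$. By \eqref{C}, with high probability all records satisfy
\[
L\ge p/4,\qquad L'\le2bL,\qquad\text{and, if }\ell<m,\quad1-L/p\ge\delta/4 .
\]
We fix such lengths. The selections $S$ and $S'$ made at the two stages are then independent uniform subsets.

For ranks $s\ne t$ in the same first-stage record, replace the covariance $\sigma_{S_t-S_s}$ by
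\[
A_{st}=\sigma_{S_t-S_s}\one\{|s-t|\ge m/8\}.
\]
We still have $\|A\|\le2m\tau\to0$. Nothing changes unless some $\lceil m/2\rceil$ consecutive positions contain fewer than $m/8$ survivors. The unconditional cost in total variation is thus at most $Ne^{-cm}\to0$. Now $A_{st}=0$ unless $s,t$ lie in one record and $m/8\le|s-t|\le m$.

For a tuple $s=(s_1,\dots,s_{2k})$ of first-stage ranks, taken from any of the records, let $g(s)$ be the right side of \eqref{haf} averaged over $\rho$ and $S$. By Parseval's identity in the Hermite basis, the $\chi^2$ divergence of the mixture from the null is
\begin{equation}\label{chi}
\chi^2=\sum_{k\ge1}\frac1{(2k)!}\sum_u\big(\E_{S'}\,g(S'_u)\big)^2 .
\end{equation}
Here $u$ runs over the $2k$-tuples of final ranks, and $S'_u$ is the corresponding tuple of first-stage ranks.

\emph{Step 2: the Hermite coefficients.} Cut each first-stage record into cells of $\ell$ consecutive ranks, the last possibly shorter, and put $\mu=m/\ell\ge1$. Distances between cells are counted in cells, and are infinite between different records. For a tuple of cells $x=(x_1,\dots,x_{2k})$, write $s\in x$ if $s_i\in x_i$ for all $i$. We use the following quantities.
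\begin{itemize}
\item $K(x)$ is the number of perfect matchings all of whose pairs satisfy $\mu/8-1\le|x_i-x_j|\le2\mu$. Only these matchings contribute to $g(s)$ for $s\in x$.
\item $D_i$ is the minimum of $\mu$, of the distances $|x_i-x_j|$ for $j\ne i$, and of the distances from $x_i$ to the first and last cells of its record. We set $w(x)=\prod_i(e^{-D_i/32}+\eta)$.
\item $J(x)$ is the number of components of the graph that joins $i$ and $j$ when $|x_i-x_j|\le2\mu$.
\end{itemize}
With $\theta_k=\min(1,k/\ell)^{k/2}$, we claim that
\begin{equation}\label{cell}
\sum_{s\in x}g(s)^2\le C^k\theta_k(\tau\ell)^{2k}K(x)^2w(x).
\end{equation}
This is the product of the two bounds
\begin{equation}\label{two}
\max_{s\in x}|g(s)|\le(C\tau)^kK(x)w(x),\qquad\sum_{s\in x}|g(s)|\le(C\tau)^k\theta_k\ell^{2k}K(x).
\end{equation}

The first bound uses the hidden positions. It is trivial if $\ell=m$, so let $\ell<m$. Fix $\rho$ and a matching $\pi$ counted by $K(x)$. Since $f_m$ is even, for $z\in\mathbb Z^{2k}$ we have
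\[
\prod_{\{i,j\}\in\pi}\sigma_{z_i-z_j}=\tau^k(f_m^{\otimes2k}*\Psi)(z),\qquad\Psi(z)=\prod_{\{i,j\}\in\pi}\rho_{z_i-z_j},\qquad|\Psi|\le1 .
\]
Put $d_i=\lfloor\ell(D_i-1)/2\rfloor$. In each record, apply Lemma~\ref{lshift}(ii) to the singletons $\{s_i\}$ with $d_i\ge1$. Given $\mathcal A$, their positions undergo independent binomial shifts, and the other positions in the tuple are fixed. At $z_i=S_{s_i}$, the conditional mean of the displayed product is therefore at most $\tau^k\prod_{d_i\ge1}\|f_m*b_{R_i}\|_1$ in absolute value. Use \eqref{filter}, expand, and take expectations by the lemma. The result is at most $\tau^k\prod_{d_i\ge1}(Ce^{-\delta d_i/16}+\eta)$. As $\delta\ell\ge1$, and $D_i<3$ when $d_i<1$, this is at most $(C\tau)^kw(x)$.

The second bound uses the random signs. Fix $S$ and $\pi$, and let $j_e=|S_{s_i}-S_{s_j}|$ for $e=\{i,j\}\in\pi$. Let $\bar f$ be the fourfold convolution of $|f_m|$, so that $\|\bar f\|_1\le1$. A product of signs is centered unless its indices can be paired. Hence
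\[
\Big|\E_\rho\prod_{e\in\pi}\sigma_{j_e}\Big|\le\tau^k\sum_{\varpi}\prod_{\{e,e'\}\in\varpi}\bar f(j_e-j_{e'}),
\]
where $\varpi$ runs over the at most $k^{k/2}$ pairings of the edges of $\pi$. For each $\{e,e'\}$, sum first over the rank at one endpoint of $e'$. Each value of $j_{e'}$ occurs at most twice, so this sum is at most $2$. The other $3k/2$ ranks take at most $\ell$ values each. The total is at most $\tau^k\ell^{2k}(2k/\ell)^{k/2}$. Together with the trivial bound $\tau^k\ell^{2k}$, this proves \eqref{two}.

\emph{Step 3: the second stage.} Put $\zeta=\min(1,2bm)$, and write $J(s)=J(x)$ for $s\in x$. If $g(s)\ne0$, each component contains two distinct ranks at distance at most $m$. So if $g(S'_u)\ne0$ and $J(S'_u)=J$, then $J$ distinct entries of $u$ are followed by second-stage gaps smaller than $m$. By Lemma~\ref{lshift}(i), this has probability at most $\binom{2k}J\zeta^J$. Cauchy--Schwarz gives
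\[
\big(\E_{S'}g(S'_u)\big)^2\le4^k\,\E_{S'}\big[\zeta^{J(S'_u)}g(S'_u)^2\big].
\]
A tuple $s$ with $g(s)\ne0$ has at least $2J(s)$ distinct entries. They all survive with probability at most $\min(1,2b)^{2J(s)}$. Put $\lambda=\zeta\min(1,2b)^2$, so that $\lambda N\le C\Lambda$. Summing over $u$ in \eqref{chi} and using \eqref{cell}, we obtain
\begin{equation}\label{Zk}
\chi^2\le\sum_{k\ge1}C^k\theta_kZ_k,\qquad Z_k=\frac{(\tau\ell)^{2k}}{(2k)!}\sum_x\lambda^{J(x)}K(x)^2w(x).
\end{equation}

\emph{Step 4: connected tuples.} Let $Z_k^\circ$ be the part of $Z_k$ with $J(x)=1$. The summand in $Z_k$ is nonnegative and factorizes over components. Dropping the requirement that different components be far apart gives
\begin{equation}\label{expf}
1+\sum_{k\ge1}Z_kz^k\le\exp\Big(\sum_{k\ge1}Z_k^\circ z^k\Big),\qquad z\ge0 .
\end{equation}
We prove three estimates:
\begin{equation}\label{conn}
Z_k^\circ\le\frac\Lambda m(Cm^2\tau^2)^k,\qquad
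Z_k^\circ\le C_k\frac\Lambda m(m\ell\tau^2)^k,\qquad
Z_1^\circ\le C\Lambda m\tau^2(e^{-c\mu}+\eta).
\end{equation}

For the first, group the cells into boxes of $\lceil2\mu\rceil$ cells. There are at most $CN/m$ boxes. A connected tuple occupies consecutive boxes, so there are at most $C4^kN/m$ possible lists $(n_i)$ of occupation numbers. Each list corresponds to at most $(3\mu)^{2k}(2k)!/\prod n_i!$ tuples. To count matchings, decide for each point whether its partner lies in the previous, the same or the next box. Given the resulting numbers $n_i^-,n_i^0,n_i^+$, with $n_i^+=n_{i+1}^-$, there are at most $\prod_i(n_i^-!\,n_i^0!\,n_i^+!)^{1/2}$ matchings. Hence $K(x)^2\le3^{4k}\prod n_i!$. Since $w(x)\le4^k$, the first estimate follows.

For the second, cover the connected tuples by $CN/m$ windows of $C_k\mu$ cells each. We have
\[
e^{-D_i/32}+\eta\le v(x_i)+\sum_{j\ne i}e^{-|x_i-x_j|/32},
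\]
where $v(x_i)=e^{-d/32}+e^{-\mu/32}+\eta$ and $d$ is the distance from $x_i$ to the nearer end cell. The sum of $v$ over a window is at most $C_k$. Expand the product over $i$. Each term defines a graph on $\{1,\dots,2k\}$, and we sum over each of its connected parts along a spanning tree. A part containing a factor $v$ contributes at most $C_k$. Any other part has at least two vertices and contributes at most $C_k\mu$. So the sum of $w(x)$ over a window is at most $C_k\mu^k$. As $K(x)\le C_k$, the second estimate follows.

For the third, at most $CN\mu/\ell$ pairs of cells have $K(x)\ne0$. Each record has far more than $\mu$ cells. Thus one cell of such a pair is at distance at least $\mu/8-1$ from both ends, as well as from the other cell. Hence $w(x)\le C(e^{-c\mu}+\eta)$.

\emph{Step 5: summation.} Put $\xi=\Lambda\ell^2m^{-\beta}=(\Lambda/m)(m\ell\tau^2)^2$. Note that $m^{-2\alpha}\le m\ell\tau^2\le m^2\tau^2=m^{1-2\alpha}$. Choose $k_0$ with $k_0(2\alpha-1)>4\alpha$. Use the second estimate of \eqref{conn} for $k\le k_0$ and the first for $k>k_0$. For each fixed $z_0$, this gives
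\begin{equation}\label{high}
Z_2^\circ\le C\xi,\qquad\sum_{k\ge3}Z_k^\circ z_0^{k-2}=O(m^{-c}\xi).
\end{equation}
Let $\epsilon=\Lambda\ell m^{-\beta}+\Lambda^2m^{-\beta}\mu(e^{-c\mu}+\eta)^2$. Then $\xi\le\epsilon\ell$ and $Z_1^\circ\le C\sqrt{\epsilon\ell}$. Since $\mu\ge\delta m/2$ and $\Lambda=o(m^\beta)$, the hypothesis gives $\epsilon\to0$ if $c_0$ is small. By \eqref{expf}, for large $p$, all $k$ and all $0<z\le z_0$,
\[
Z_k\le z^{-k}\exp\big\{C(z\sqrt{\epsilon\ell}+z^2\epsilon\ell)\big\},
\]
with $C$ independent of $z_0$. Taking $z=\min(z_0,\sqrt{k/(\epsilon\ell)})$ gives $\theta_kZ_k\le C^k\max(z_0^{-1},\sqrt\epsilon)^k$. By \eqref{Zk}, $\limsup\chi^2\le\sum_{k\ge1}(C/z_0)^k$, uniformly over the lengths fixed in Step 1. Let $z_0\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{tT}]
Take $m=\lceil q\,m_\T\rceil$, where $q\to\infty$ so slowly that \eqref{C} holds and $c_0m^{-\alpha}\ge\varphi$. We check the hypothesis of Proposition~\ref{plow}. If $a\le1/2$, then $\ell\le2$ and $\Lambda\le q^{-4\alpha}m^\beta$, while $e^{-c_0\delta m}$ is exponentially small in $m$. If $a>1/2$ and $y\le1$, then $\Lambda\ell+\Lambda^2\le2N^2=o(m^\beta)$. If $a>1/2$ and $y>1$, then $\Lambda\ell\le2N/\delta=o(m^\beta)$ and $\delta m\ge q(1+\ln y)$. In this last case,
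\[
\Lambda^2m^{-\beta}e^{-c_0\delta m}\le y^\beta(ey)^{-c_0q}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{tF}]
For $a\le1/2$, use Theorem~\ref{tT} and \eqref{incl}. By monotonicity, we may suppose here that $\nu\to0$ slowly. Now let $a>1/2$, so that $m_\F\asymp N^{1/\beta}$. Take a multiple $m$ of $16$ with $m/m_\F\to\infty$ so slowly that \eqref{C} holds and $\varphi=o(\phi)$, where $\phi=m^{-\alpha}$. Then $N\phi^4/m\to0$. Call a quantity negligible if it is smaller than every power of $1/N$. Both $\eta$ and $e^{-c\delta p}$ are negligible.

\emph{The prior.} Convolution with $f_m$ maps sequences on $(m/8,3m/8]$ to sequences on $[1,m/2]$. It has norm at most $1$ and squared Frobenius norm at least $cm$. So it has $2r$ singular values larger than a positive constant, with $r\asymp m$. Let the columns of $U$ be the corresponding left singular vectors. Each column $u$ satisfies $|\widehat u|\le\sqrt m$ everywhere, and $|\widehat u(\omega)|\le C\sqrt m\,\eta$ outside $|\omega-\pi|\le\pi/4$. The columns of $U'=\operatorname{diag}((-1)^i)U$ satisfy the same bounds with the band $|\omega|\le\pi/4$.

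Place a number of order $p/m$ of disjoint blocks of $m$ consecutive positions in $[p/3,2p/3]$. Let $\Sigma=I+\Theta$, where $\Theta$ is block diagonal, vanishes outside these blocks, and on each block equals
\[
\phi\begin{pmatrix}0&UOU'^\top\\U'O^\top U^\top&0\end{pmatrix}.
\]
The matrices $O$ are independent across blocks. Each is the real $2r\times2r$ form of a Haar unitary $r\times r$ matrix. Then $\|\Theta\|=\phi$ and $\Sigma\in Q(\F(\alpha),c\phi)$.

\emph{Removing the quadratic term.} Let $\mathsf L_\Theta(X)$ be the likelihood ratio of one complete vector. Its Hermite component of degree two is $X^\top\Theta X/2$. Put $\widetilde{\mathsf L}_\Theta=\mathsf L_\Theta-X^\top\Theta X/2$. The likelihood ratio of the record $Y$ is $\E_I[\mathsf L_\Theta\mid Y]$, and
\begin{equation}\label{quad}
\E_I[\mathsf L_\Theta-\widetilde{\mathsf L}_\Theta\mid Y]=\sum_{s<t}\E[\Theta_{S_sS_t}\mid L]\,Y_sY_t ,
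\end{equation}
where $\Theta$ is held fixed. Except with negligible probability, $L\ge p/4$ and $1-L/p\ge\delta/2$. Fix such an $L$. If $s<L/8$ or $t>7L/8$, Hoeffding's inequality for sampling without replacement shows that $S_s$ and $S_t$ both lie in $[p/3,2p/3]$ with probability at most $e^{-cp}$. Otherwise apply Lemma~\ref{lshift}(ii) to $[s,t]$ with $d=\lfloor L/8\rfloor$. For $|\omega-\pi|\le\pi/4$ and $|\omega'|\le\pi/4$, it gives
\[
\big|\E[e^{i(\omega S_s+\omega'S_t)}\mid L]\big|\le\E\,2^{-R/2}\le e^{-c\delta p}.
\]
Above the diagonal, $\Theta$ is a combination of at most $p^2$ translates of products $u\otimes u'$ of columns of $U$ and $U'$, with bounded coefficients. By Fourier inversion, every coefficient in \eqref{quad} is negligible. So the $L^1$ norm of \eqref{quad} is bounded, uniformly in $\Theta$, by a negligible quantity $\eta'$.

Replacing $\mathsf L_\Theta$ by $\widetilde{\mathsf L}_\Theta$ in all $n$ records thus changes the mixture likelihood ratio by at most $(1+\eta')^n-1\to0$ in $L^1$. Conditional expectation contracts $L^2$. It therefore suffices to show that $\E_\Theta\prod_k\widetilde{\mathsf L}_\Theta(X_k)$, which has mean one, has second moment tending to one.

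\emph{The second moment.} With $\Theta'$ an independent copy of $\Theta$, this moment is
\[
\E\Big(\det(I-\Theta\Theta')^{-1/2}-\tfrac12\tr\Theta\Theta'\Big)^n=\E\big(e^{F_1+F_2}-F_1\big)^n,
\]
where, by invariance of Haar measure, we may take
\[
F_1=\phi^2\sum_{\rm blocks}\tr O,\qquad F_2=\sum_{\rm blocks}\sum_{j\ge2}\frac{\phi^{2j}}j\tr O^j .
\]
From $0\le e^x-x\le e^{x^2}$ and $e^x\le2e^{x^2}$, we get $|e^{F_1+F_2}-F_1|\le e^{F_1^2+2|F_2|}$.

A function of a Haar unitary $r\times r$ matrix that is $K$-Lipschitz for the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-crt^2/K^2}$ \cite{MM}. The function $\tr O^j$ is $2j\sqrt r$-Lipschitz. It is centered, by invariance under multiplication by a complex number of modulus one. So the variables $j^{-1}\tr O^j$ are uniformly sub-Gaussian. It follows that $F_1$ is sub-Gaussian with variance parameter $C\phi^4p/m=o(1/n)$, whence $\E e^{2nF_1^2}\to1$. As $n\phi^4\to0$, it also follows that $\E e^{4n|F_2|}\le(1+Cn\phi^4)^{p/m}\to1$. Cauchy--Schwarz completes the proof.
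\end{proof}

\begin{proof}[Proof of Theorem~\ref{tadT}]
Let $c_1>0$ be small. Consider the powers $m$ of $\lceil\ln N\rceil$ for which the solution $\alpha$ of
\[
m^{4\alpha+1}=a^2N/(c_1\ln\ln N)
\]
lies in $[\alpha_*,\alpha^*]$. They form a set $\mathcal M$ with $|\mathcal M|\asymp\ln N/\ln\ln N$. By \eqref{Cad}, they satisfy \eqref{C} uniformly, and $m\ge N^c$. For each $m$, take the prior and the notation of the proof of Proposition~\ref{plow}. Its separation $c_0m^{-\alpha}$ is at least $c_0c_1^{1/4}\psi_\alpha$. The estimates \eqref{cell} and \eqref{expf}--\eqref{high} did not use $\epsilon\to0$, and they hold uniformly in $m$. Here $\ell\le C$, $\xi\le Cc_1\ln\ln N$ and $Z_1^\circ=O(N^{-c})$.

Fix the first-stage lengths and modify the covariances as in Step 1. This time reveal the whole second-stage selection, without conditioning on its size. Let $\mathsf L_m$ be the resulting mixture likelihood ratio, and let $g_m$ be the coefficients of Step 1. If $|s|$ is the number of distinct entries of $s$, Parseval's identity gives
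\begin{equation}\label{cross}
\E_I(\mathsf L_m-1)(\mathsf L_{m'}-1)=\sum_{k\ge1}\frac1{(2k)!}\sum_sb^{|s|}g_m(s)g_{m'}(s).
\end{equation}
Since $am\ge1$, we have $b^{|s|}\le\lambda^{J(s)}$ whenever $g_m(s)\ne0$. By \eqref{cell}, \eqref{expf} and \eqref{high}, for small $c_1$,
\[
\E_I\mathsf L_m^2\le\exp\Big(\sum_kC^kZ_k^\circ\Big)\le e^{C\xi+o(1)}\le\sqrt{\ln N}.
\]

Let $m'<m$ be in $\mathcal M$. If $g_{m'}(s)\ne0$, two entries of $s$ lie in one record at a distance in $[m'/8,m']$. At scale $m$, their cells belong to one component and are at a distance $d\asymp m'=o(\mu)$. Call a connected tuple special if it contains two such cells.

We bound the contribution of special tuples to $\sum_kC^kZ_k^\circ$. The orders $k\ne2$ contribute $O(N^{-c})$, by \eqref{high} and the bound on $Z_1^\circ$. Let $k=2$ and $K(x)\ne0$. The two cells and the matching partner of one of them are at mutual distances at least $d$. The fourth cell is closer than $d/2$ to at most one of these three, and the same is true of the ends of the record. So some $D_i$ is at least $d/2$, and $w(x)$ is smaller than every power of $1/N$. The whole contribution is therefore $O(N^{-c})$.

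Singling out one special component in the argument for \eqref{expf}, we obtain
\[
\sum_{k\ge1}\frac1{(2k)!}\sum_{s:\,g_{m'}(s)\ne0}b^{|s|}g_m(s)^2=O\big(N^{-c}\sqrt{\ln N}\big).
\]
By Cauchy--Schwarz, \eqref{cross} tends to zero uniformly over $m\ne m'$. Consequently
\[
\E_I\Big(\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\mathsf L_m-1\Big)^2\le\frac{\sqrt{\ln N}}{|\mathcal M|}+o(1)\to0 .
\]
This proves the lower bound over $\T(\alpha)$. By \eqref{incl}, it also holds over $\F(\alpha)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bar} F. Barsotti, Y. De Castro, T. Espinasse and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. \emph{Statist. Probab. Lett.} 94, 2014.
\bibitem{BC} P. R. Brady and T. Creighton. Searching for periodic sources with LIGO. II. Hierarchical searches. \emph{Phys. Rev. D} 61, 2000.
\bibitem{BVW} A. Burudgunte, P. Valiant and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
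\bibitem{BZ1} C. Butucea and R. Zgheib. Sharp minimax tests for large covariance matrices and adaptation. arXiv:1409.1429, 2014.
\bibitem{BZ2} C. Butucea and R. Zgheib. Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. arXiv:1506.01557, 2015.
\bibitem{BZ} C. Butucea and R. Zgheib. Adaptive test for large covariance matrices with missing observations. arXiv:1602.04310, 2016.
\bibitem{CM} T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2013.
\bibitem{CZ} T. T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. \emph{J. Multivariate Anal.} 150, 2016.
\bibitem{DOS} A. De, R. O'Donnell and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. \emph{STOC}, 2017.
\bibitem{Erm} M. S. Ermakov. A minimax test for hypotheses on a spectral density. \emph{J. Math. Sci.} 68, 1994.
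\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LPYZ} H. Li, G. Pan, Y. Yin and W. Zhou. Spectral analysis of Gram matrices with missing at random observations: convergence, central limit theorems, and applications in statistical inference. arXiv:2609.02024, 2026.
\bibitem{Lou} K. Lounici. High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli} 20, 2014.
\bibitem{McD} D. R. McDonald. On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.} 24, 1980.
\bibitem{ML} A. I. McLeod and W. K. Li. Diagnostic checking ARMA time series models using squared-residual autocorrelations. \emph{J. Time Ser. Anal.} 4, 1983.
\bibitem{MM} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{NP} F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. \emph{STOC}, 2017.
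\bibitem{PKM} B. Perets, M. Kozdoba and S. Mannor. Learning hidden Markov models when the locations of missing observations are unknown. \emph{ICML}, 2023.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{SS} H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.
\bibitem{Spo} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 1996.
\end{thebibliography}

\end{document}
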